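# ON THE LIMITS OF SUBSAMPLING FOR LARGE-SCALE FIBERED BARCODES IN HIGHER DEGREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The function-Rips fibered barcode of a bounded point cloud in $\mathbb R^d$ can be approximated within $\epsilon$ from a net of $O(\epsilon^{-d})$ points. We ask whether a smaller subsample suffices, in the worst case, when scales below a fixed threshold are ignored. In homological degree $k\ge d\ge3$ the answer is no. Order $\epsilon^{-d}$ points are needed even to locate the long bars, although $O(\epsilon^{-(d-1)})$ suffice with a single parameter. For $2\le k<d$ we prove a lower bound of order $\epsilon^{-(d+k)/2}$. For $k\ge7$, a second construction shows that the exponent is at least $(1-2^{-k/6})d-(k+5)^2$. Conversely, for fixed $k$ and large $d$, a positive fraction of the exponent can be saved. Thus, as $d\to\infty$, the exponent of the net is asymptotically optimal exactly when the degree tends to infinity.

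## 1 INTRODUCTION

A point cloud with a real-valued function has a Rips complex for each scale and each function value. The fibered barcode ([8], [17]) records the persistent homology of this family along lines. Since the complexes are large, one often computes with a subsample. Building on [9] and [10], Nandakumar [19] bounds the resulting error by a Hausdorff distance and proposes a greedy $\epsilon$-net as the subsample. In a bounded region of $\mathbb R^d$ this uses $O(\epsilon^{-d})$ points.

If all scales are counted, this size is optimal for a trivial reason: a grid of spacing $3\epsilon$ has one degree-zero bar for each point. The experiments in [19], however, aim to recover long bars, and large-scale features can be much easier to approximate. For Čech diagrams of submanifolds, the error at large scales is quadratic in the Hausdorff distance [4]. We therefore discard the scales below a fixed threshold and ask how much smaller a subsample can then be.

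Earlier lower bounds address different questions. Those in [10] and [3] concern estimation from random samples. Those in [11] and [18], which complement the sparse filtrations of [21], concern the size of an approximating filtration when the dimension is not bounded. We know of no published result showing that nets are optimal subsamples above a fixed scale.

**Our contributions.** Let $k$ be the homological degree. All statements concern the worst case, with $d$ and $k$ fixed as $\epsilon\to0$.

- For $d\ge3$ and $k\ge2$, locating the long bars requires order $\epsilon^{-(d+\min(k,d))/2}$ points. For $k\ge d$, no subsampling rule beats the net by more than a constant factor. This fails with one parameter.
- For fixed $k\ge7$ and large $d$, the exponent $(d+k)/2$ is too small. As $d\to\infty$, the fraction of $d$ that can be saved is at most $2^{-k/6}+o(1)$.
- For fixed $k$ and large $d$, a positive fraction depending only on $k$ can be saved.

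Our examples consist of small clusters at nearly equal distances, as in Goff's constructions of large Betti numbers [14]. The first was suggested by the rotating regular simplices in Rips complexes of circles and spheres ([1], [2]). The second combines convexity and digit expansions, in the spirit of Behrend [6], with a matrix factorization of Ballantine [5]. The upper bound uses the high-low method ([20], [15]). Its coarse-scale estimate adapts the direction stability argument of Cohen, Pohoata and Zakharov [12]; see also [13].

**Outline.** Section 2 fixes notation, Section 3 states the results, and Section 4 gives examples. The proofs are in Appendices A–C.

## 2 BACKGROUND MATERIAL

A *dataset* is a finite subset $X$ of the unit ball of $\mathbb R^d$, with a function $f:X\to[0,1]$. Homology is taken over any fixed field. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$ and $k$, unless stated otherwise. Throughout, $\epsilon$ is sufficiently small in terms of $d$ and $k$.

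**Definition 2.1.** *For $S\subseteq X$ and $s\ge1/2$, let $R_{s,t}(S)$ be the complex of subsets of $\{x\in S:f(x)\le t\}$ with diameter at most $s$. For $s<1/2$, let it be empty. The fibered barcode $\beta^k_f(S)$ assigns to each line of positive slope the barcode of $H_k(R_{s,t}(S))$ along that line.*

We parametrize each line so that its slower coordinate has unit speed. In particular, lines of slope one are parametrized by $s$. The *matching distance* $d_M$ is the supremum over lines of the bottleneck distance. This parametrization accounts for the usual weights. An $(\epsilon,\epsilon)$-interleaving of modules implies $d_M\le\epsilon$ [16].

**Definition 2.2.** *Let $N_k(d,\epsilon)$ be the least $N$ such that every dataset in $\mathbb R^d$ has a subset $S$ with $|S|\le N$ and $d_M(\beta^k_f(X),\beta^k_f(S))\le\epsilon$. Put*
$$\gamma(d,k)=\limsup_{\epsilon\to0}\frac{\log N_k(d,\epsilon)}{\log(1/\epsilon)}.$$

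Keeping a minimizer of $f$ in each cell of a grid gives $N_k(d,\epsilon)\lesssim\epsilon^{-d}$; see Lemma C.1. For uniformly Lipschitz $f$, the net of [19] achieves the same order.

## 3 SUBSAMPLING BOUNDS FOR TWO-PARAMETER PERSISTENT HOMOLOGY

Our first result applies even if the subsample may lose every short bar and create any number of false bars.

**Theorem 3.1.** *Let $d\ge3$, $k\ge2$ and $m=\min(k,d)$. There is $\ell=\ell(d,k)>0$ such that, for every small $\epsilon$, some dataset $(X,f)$ in $\mathbb R^d$ with $O(1)$-Lipschitz $f$ has the following property.*

*Let $S\subseteq X$. Suppose that on each line of slope one, every bar of $\beta^k_f(X)$ of length at least $\ell$ has its endpoints within $\epsilon$ of those of some bar of $\beta^k_f(S)$. Then*
$$|S|\gtrsim\epsilon^{-(d+m)/2}.$$
*In particular, $N_k(d,\epsilon)\asymp\epsilon^{-d}$ for $k\ge d\ge3$.*

The second parameter is necessary for the last conclusion.

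**Proposition 3.2.** *If $f$ is constant, some $S\subseteq X$ with $|S|\lesssim\epsilon^{-(d-1)}$ satisfies $d_M(\beta^k_f(X),\beta^k_f(S))\le\epsilon$ in all degrees $k$.*

For $k\le d$, the example in Theorem 3.1 requires resolution $\epsilon$ in $k$ directions and $\sqrt\epsilon$ in the others. One might guess that this is the worst case. It is not: a bounded number of additional vertices per simplex forces resolution $\epsilon^{3/4}$, then $\epsilon^{7/8}$, and so on, in almost all directions at once.

**Theorem 3.3.** *Let $L\ge2$ be an integer, $k\ge6L-5$ and $d>36L^2$. Then*
$$N_k(d,\epsilon)\gtrsim\epsilon^{-(1-2^{-L})(d-36L^2)}.$$

In a fixed degree, some saving nevertheless remains.

**Theorem 3.4.** *For every $k\ge0$ and all $d$ sufficiently large in terms of $k$,*
$$\gamma(d,k)\le\big(1-2^{-2^{k+6}}\big)d.$$

**Corollary 3.5.** *As $d\to\infty$, we have $\gamma(d,k(d))/d\to1$ if and only if $k(d)\to\infty$. If $k\ge6\log_2d+1$, then $\gamma(d,k)\ge d-O(\log^2d)$ with an absolute constant.*

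The first assertion combines Theorems 3.3 and 3.4. For the second, take $L=\lceil\log_2d\rceil$.

## 4 EXAMPLES

**Example 4.1.** The point clouds in [19] lie in $\mathbb R^3$. In this dimension, the long bars can require order $\epsilon^{-5/2}$ points in degree two, and order $\epsilon^{-3}$ in each higher degree. Without the function, $O(\epsilon^{-2})$ points always suffice above the threshold.

**Example 4.2.** For $d=1000$ and $k=7$, Theorem 3.1 gives $\gamma\ge503.5$. Theorem 3.3 with $L=2$ gives $\gamma\ge642$.

## 5 DISCUSSION AND CONCLUSION

In degrees $k\ge d\ge3$, restricting attention to long bars at large scales does not reduce the worst-case order of the subsample size. We have not determined $\gamma(d,k)$ for $k<d$, and our bounds on the possible saving are far apart. Unlike Theorem 3.1, Theorem 3.3 makes no claim about long bars. Both lower bounds use specially constructed datasets. They apply to subsets of the data, and not to other compressed representations.

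## REFERENCES

[1] M. Adamaszek, H. Adams. The Vietoris–Rips complexes of a circle. Pacific J. Math. 290, 2017.

[2] M. Adamaszek, H. Adams, F. Frick. Metric reconstruction via optimal transport. SIAM J. Appl. Algebra Geom. 2, 2018.

[3] E. André, J. Li, D. Loiseaux, S. Oudot. Estimating the persistent homology of $\mathbb R^n$-valued functions using function-geometric multifiltrations. arXiv:2412.04162.

[4] C. Arnal, D. Cohen-Steiner, V. Divol. Wasserstein convergence of Čech persistence diagrams for samplings of submanifolds. arXiv:2406.14919.

[5] C. S. Ballantine. Products of positive definite matrices III. J. Algebra 10, 1968.

[6] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS 32, 1946.

[7] A. Björner. Topological methods. Handbook of Combinatorics, 1995.

[8] A. Cerri, B. Di Fabio, M. Ferri, P. Frosini, C. Landi. Betti numbers in multidimensional persistent homology are stable functions. Math. Methods Appl. Sci. 36, 2013.

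[9] F. Chazal, B. Fasy, F. Lecci, B. Michel, A. Rinaldo, L. Wasserman. Subsampling methods for persistent homology. ICML, 2015.

[10] F. Chazal, M. Glisse, C. Labruère, B. Michel. Convergence rates for persistence diagram estimation in topological data analysis. JMLR 16, 2015.

[11] A. Choudhary, M. Kerber, S. Raghvendra. Polynomial-sized topological approximations using the permutahedron. Discrete Comput. Geom. 61, 2019.

[12] A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. arXiv:2409.07658.

[13] D. Dąbrowski, M. Goering, T. Orponen. On the dimension of $s$-Nikodým sets. Preprint, 2024.

[14] M. Goff. Extremal Betti numbers of Vietoris–Rips complexes. Discrete Comput. Geom. 46, 2011.

[15] L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. Geom. Funct. Anal. 29, 2019.

[16] C. Landi. The rank invariant stability via interleavings. Research in Computational Topology, 2018.

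[17] M. Lesnick, M. Wright. Interactive visualization of 2-D persistence modules. arXiv:1512.00180.

[18] K. McCabe. Lower bounds for approximating the Vietoris–Rips filtration. arXiv:2607.06524.

[19] V. Nandakumar. On subsampling and inference for multiparameter persistence homology.

[20] K. F. Roth. On a problem of Heilbronn, II. Proc. London Math. Soc. 25, 1972.

[21] D. Sheehy. Linear-size approximations to the Vietoris–Rips filtration. Discrete Comput. Geom. 49, 2013.

## A FRAMED DATASETS

Both lower bounds use datasets whose $k$-th homology counts the components of a graph.

**Lemma A.1.** *Suppose $k=m\ge2$ or $k>m\ge3$. Let $v_0,\dots,v_m$ form a regular simplex with unit edges, centred at $0\in\mathbb R^m$. There are further distinct points $v_{m+1},\dots,v_k,q_0,\dots,q_k$ in the open unit ball such that $|v_i-q_i|>1$ for all $i$, and every other distance involving a new point is less than $1$.*

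*Proof.* Let $\mathcal C$ be the intersection of the closed unit balls about $v_0,\dots,v_m$. Averaging the inequalities $|y-v_i|^2\le1$ shows that $\mathcal C$ lies in the open unit ball.

For $i\le m$, put $q_i$ at distance $1$ from $v_i$, on the ray from $v_i$ through $0$. Then $q_i-v_i=\kappa\sum_{j\ne i}(v_j-v_i)$ with $m\kappa>1$. Every $y\in\mathcal C$ satisfies $|y-v_i|^2\le2\langle y-v_i,v_j-v_i\rangle$ for $j\ne i$. Summing over $j$ gives $|y-q_i|<1$ for $y\in\mathcal C\setminus\{v_i\}$. This applies to the other $v_j$, so $q_i\in\mathcal C$. It then also applies to the other $q_j$.

If $m\ge3$, split the simplex into two complementary faces with positive circumradii $r_1,r_2$. The line through their centroids meets $\mathcal C$ in a segment of length
$$\sqrt{1-r_1^2}+\sqrt{1-r_2^2}-\sqrt{1-r_1^2-r_2^2}>1,$$
by strict concavity. So the interior of $\mathcal C$ contains a unit segment. Small distinct rotations about its midpoint supply the pairs $v_i,q_i$ for $i>m$. Finally, move each $q_i$ slightly away from $v_i$. □

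Fix $0<\delta<1/10$ so that all the strict inequalities in the lemma, including distinctness, hold with margin $4\delta$. Regard $\mathbb R^m$ as a subspace of $\mathbb R^d$.

**Definition A.2.** *A dataset is framed if $X=X_0\cup\dots\cup X_k\cup\{q_0,\dots,q_k\}$, where $X_i\subseteq B(v_i,\delta)$, $X_i\subseteq\{v_i\}$ for $i>m$, and $f(q_i)=0$. Points of $X_i$ have colour $i$. A transversal consists of one point of each colour. The graph $G_{s,t}(X)$ has the transversals in $R_{s,t}(X)$ as vertices, two being adjacent when they differ in one point.*

**Lemma A.3.** *Let $X$ be framed.*

*(a) For $|s-1|\le\delta$ and $t\ge0$, there are isomorphisms $H_k(R_{s,t}(X))\cong H_0(G_{s,t}(X))$, natural in $(s,t)$.*

*(b) Suppose $f$ vanishes on one transversal of diameter at most $1$, and $f\ge1/2$ at all other coloured points. Then $X$ has a bar containing $[1,1+\delta]$ on the line $t=s-1$. Any $S\subseteq X$ with a bar whose endpoints are within $\epsilon<\delta/2$ of this one is framed.*

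*Proof.* (a) Write $K=R_{s,t}(X)$. Points of the same colour are adjacent in $K$, and $q_i$ is adjacent exactly to the other vertices outside $X_i$. Let $K_i$ be the subcomplex induced on the complement of $X_i$. Every intersection of some of the $K_i$ is a cone with apex some $q_i$. Hence $K^\circ=\bigcup K_i$ is acyclic, and $H_k(K)\cong H_k(K,K^\circ)$.

A simplex outside $K^\circ$ has every colour, so it contains no $q_i$. The relative chain complex therefore vanishes below degree $k$ and has the transversals as a basis in degree $k$. Order vertices by colour. The boundaries of the $(k+1)$-simplices are then exactly the differences of adjacent transversals, up to sign.

(b) For $1\le s\le1+\delta$, the complex $R_{s,s-1}(X)$ is the boundary of a cross-polytope, a $k$-sphere. Its proper subcomplexes have no $k$-th homology. Since $S$ has nonzero homology at $s=1+\delta/2$, it contains every $q_i$. □

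## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 3.1

We build a $d$-parameter family of transversals in which only nearby members can exchange vertices. We then make the death of a long bar depend on a long path through this family.

**The family.** Use Lemma A.1 with $m=\min(k,d)$. Put $u_0=v_0$ and $u_m=v_m$. The points $v_1,\dots,v_{m-1}$ lie on the sphere of points at distance $1$ from both $v_0$ and $v_m$. Move them slightly along this sphere towards their mean direction, obtaining $u_1,\dots,u_{m-1}$ at mutual distances less than $1$. For $m=2$ no move is needed. Call the $2m-1$ pairs in $\{0,\dots,m\}$ that contain $0$ or $m$ *tight*.

For $x\in\mathbb R^{m-1}$ near zero and $0<i<m$, put $p_i(x)=u_i+x_i(u_0-u_m)$. Define $p_0(x)$ near $u_0$, and then $p_m(x)$ near $u_m$, by
$$|p_0-p_i|=1\quad(0<i<m),\qquad \langle p_0-u_0,u_0-u_m\rangle=-\tfrac12\sum_i x_i,$$
$$|p_m-p_i|=1\quad(0\le i<m).$$
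The implicit function theorem applies because the edges at a vertex of a simplex are linearly independent.

Let $x,y,z\in[-\rho,\rho]^{m-1}$, with $\rho$ small, and put $\Delta=\max(|x-y|_\infty,|y-z|_\infty)$. Tight distances equal $1$ when the parameters agree. Differentiating at zero therefore gives
$$
\begin{aligned}
|p_0(x)-p_i(y)|&=1+\tfrac12(x_i-y_i)+O(\rho\Delta),\\
|p_i(y)-p_m(z)|&=1+\tfrac12(y_i-z_i)+O(\rho\Delta),\\
|p_0(x)-p_m(z)|&=1+\tfrac12\textstyle\sum_i(z_i-x_i)+O(\rho\Delta).
\end{aligned}\tag{1}
$$
The $2m-1$ linear terms sum to zero.

For $\omega=(x,\bar x)\in[-\rho,\rho]^{m-1}\times[-\rho,\rho]^{d-m}$ and a *level* $\lambda\in[1,1+\rho]$, put
$$P_i(\omega,\lambda)=(\lambda p_i(x),\bar x),\qquad \|\omega\|=\max(|x|_\infty,|\bar x|_\infty^2).$$
Choose the $u_i$ close enough to the $v_i$, and then $\rho$ small enough. Then $P_i(\omega,\lambda)\in B(v_i,\delta)$. Together with $v_{m+1},\dots,v_k$, these points form a transversal $\sigma(\omega,\lambda)$ of diameter $\lambda$. Since $\langle v_i-v_j,v_i\rangle=1/2$, we may also assume that, for all parameters and $i\neq j$,
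$$\tfrac14\le\frac{\partial}{\partial\lambda_i}\,|\lambda_ip_i(x)-\lambda_jp_j(y)|\le1.\tag{2}$$

**Lemma B.1.** *For small $\rho$ there is $C\ge1$ with the following property. Suppose the points $P_i(\omega^i,\lambda_i)$, $0\le i\le m$, have diameter at most $\min_i\lambda_i+\eta$, where $\eta\le1$. Then $\eta\ge0$, and*
$$\max_i\lambda_i-\min_i\lambda_i\le C\eta,\qquad\|\omega^0-\omega^m\|\le C\eta,\qquad|x^0_i-x^i_i|\le C\eta\quad(0<i<m).$$

*Proof.* Apply (1) with $x=x^0$, $z=x^m$ and $y_i=x_i^i$. Put $\lambda=\min\lambda_i$. Some linear term has absolute value at least $\Delta/2$. As their sum is zero, some term is at least $\Delta/(4m)$. By (2), for small $\rho$ the corresponding distance is at least $\lambda(1+\Delta/(8m))$. Thus $\eta\ge0$ and $\Delta\lesssim\eta$.

All distances in (1) are now at least $1-O(\eta)$. Every index lies in a tight pair, so (2) gives $\lambda_i-\lambda\lesssim\eta$. Pythagoras' theorem for the pair $\{0,m\}$ gives $|\bar x^0-\bar x^m|^2\lesssim\eta$. □

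Apply the lemma after replacing one vertex of $\sigma(\omega,\lambda)$ by a vertex of level at least $\lambda$. This shows that the level is a well-defined Lipschitz function of the point. It also shows that a point of colour $0$ or $m$ determines $\omega$. The *position* of a transversal is the parameter $\omega$ of its point of colour $0$.

**The dataset.** Fix $\ell>0$ with $3\ell\le\min(\delta,\rho)$ and $20C\ell<\rho$, and put $K=100C$.

Subdivide $I=[-\rho/2,\rho/2]^{d-1}$ into a grid with an even number of steps in each direction. Take steps between one and two times $K\epsilon$ in the first $m-1$ directions, and between one and two times $\sqrt{K\epsilon}$ in the others. The usual back-and-forth path visits every grid vertex once and joins two opposite corners. It has
$$\asymp\epsilon^{-(m-1)-(d-m)/2}$$
edges. Extend it along the diagonal to an arc $\Gamma$ with endpoints $\omega^\pm=\pm(\rho,\dots,\rho)$.

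Choose a finite set $\Gamma'\subset\Gamma$, containing $\omega^\pm$, so dense that each $P_i(\cdot,\lambda)$ moves by at most $\epsilon/2$ between consecutive points. Choose a $K\epsilon$-separated set $\Lambda\subset[1+\ell,1+2\ell]$ with $|\Lambda|\asymp1/\epsilon$. The dataset consists of:

- the points $q_i$ and the transversal $\sigma^-=\sigma(\omega^-,1)$, with $f=0$;
- the remaining points of $\sigma^+=\sigma(\omega^+,1)$, with $f=1/2$;
- the points $P_i(\omega,\lambda)$ for $\omega\in\Gamma'$ and $\lambda\in\Lambda$, with $f=2-\lambda$.

The function $f$ is $O(1)$-Lipschitz. Indeed, the level is Lipschitz, and each point in the first two groups is at distance $\gtrsim1$ from all other points. By Lemma A.3(b), any $S$ as in the theorem is framed.

**The long bars.** Fix $\lambda\in\Lambda$ and consider the line $t=s+2-2\lambda$, for $1-\delta\le s\le\lambda+2\epsilon$. Write $G_s$ for the graph on this line. The points of $\sigma^\pm$ are present throughout. A level $\lambda'\in\Lambda$ is present exactly when $\lambda'\ge2\lambda-s$.

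By Lemma B.1, $G_s(X)$ is empty for $s<1$. For $1\le s\le1+\epsilon$, it consists of the two isolated vertices $\sigma^\pm$. These are connected in $G_{\lambda+\epsilon}(X)$. To see this, exchange points one at a time to pass from $\sigma^-$ to $\sigma(\omega^-,\lambda)$, using (2). Then follow $\Gamma'$ at level $\lambda$, and descend to $\sigma^+$.

*Claim.* If a path joins $\sigma^-$ to $\sigma^+$ in $G_s(X)$, then $s\ge\lambda$. For each grid edge of $\Gamma$, the path uses a point $P_0(\omega,\lambda)$ with $\omega$ in the middle third of that edge.

Lemma B.1 applies to every transversal in $G_s(X)$ with $\eta\le3\ell$. Adjacent transversals share their point of colour $0$ or of colour $m$. So each of the first $m-1$ coordinates of their positions differs by at most $6C\ell$. If a transversal has a point of level $1$, one of these coordinates is within $3C\ell$ of $\pm\rho$.

Consequently, a transversal positioned in $I$, or adjacent to one positioned in $I$, has no point of level $1$. Its least level lies in $[2\lambda-s,s]$. Thus $s\ge\lambda$ and its least level is $\lambda$. Lemma B.1 now applies with $\eta=2\epsilon$, so all its levels equal $\lambda$. Hence adjacent positions $\omega,\omega'$, one of which lies in $I$, satisfy $\|\omega-\omega'\|\le8C\epsilon$.

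Removing the middle third of a grid edge splits $\Gamma$ into two arcs. Points on different arcs differ by at least a third of a step in some coordinate, so $\|\omega-\omega'\|\ge K\epsilon/9>8C\epsilon$. If both lie outside $I$, their first coordinates differ by at least $\rho>6C\ell$. No edge of $G_s(X)$ can therefore join the two arcs. This proves the claim.

By Lemma A.3(a), $X$ has a bar $[1,b)$ on this line with $\lambda\le b\le\lambda+\epsilon$. Its length is at least $\ell$. The corresponding bar of $S$ shows that
$$H_0(G_{1+\epsilon}(S))\longrightarrow H_0(G_{\lambda+2\epsilon}(S))$$
is not injective. So $S$ contains $\sigma^\pm$ and a path joining them. By the claim, $S$ has a distinct point of colour $0$ for each grid edge of $\Gamma$ and each $\lambda\in\Lambda$. Therefore
$$|S|\gtrsim\epsilon^{-1-(m-1)-(d-m)/2}=\epsilon^{-(d+m)/2}.\qquad\square$$

### B.2 Proof of Theorem 3.3

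A point of colour $0$ will encode $L$ vector-valued digits. The other points of a transversal will check these digits in turn.

Put $m=6L-5$, and let $n$ be the largest even integer with $n\le d-m(m+1)$. Then $n\ge d-36L^2$. Name the first $m+1$ colours $0$, $(L,0)$, and $(j,r)$ for $1\le j<L$, $0\le r\le5$.

**Realizing inequalities as distances.** Let $\Omega$ be a finite set of *states*. Suppose we are given uniformly bounded vectors $z_a(x)\in\mathbb R^n$ and *heights* $h_{ab}(x)\in\mathbb R$, for $x\in\Omega$ and distinct colours $a,b$ among these $m+1$.

Give $\mathbb R^{m(m+1)}$ an orthonormal basis $(e_{ab})_{a\ne b}$. The points $v_b=-(2m)^{-1/2}\sum_{a\ne b}e_{ab}$ form a regular simplex with unit edges. We apply Lemma A.1 in its affine hull, and translate its centre to the origin at the end.

For a small constant $\theta>0$, the inverse function theorem gives $w_a(x)\in\operatorname{span}\{e_{ab}:b\ne a\}$, of norm $O(\theta^2)$, with
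$$\sqrt{2/m}\,\langle w_a,e_{ab}\rangle+|w_a|^2=\theta^2(h_{ab}-|z_a|^2)\qquad(b\ne a).$$
Put $P_a(x)=(v_a+w_a(x),\theta z_a(x))\in B(v_a,\delta)$. The vector $w_a$ is orthogonal to $v_a$ and to $w_b$. Expanding gives
$$|P_a(x)-P_b(y)|^2=1+\theta^2g,\qquad g=h_{ab}(x)+h_{ba}(y)-2\langle z_a(x),z_b(y)\rangle.$$

**Digits.** Let $\eta=K\epsilon$ for a large constant $K$, and put $\eta_j=\eta^{2^{-j}}$. Let $\Omega_j$ be a maximal $\eta_j$-separated subset of the unit ball of $\mathbb R^n$, and take $\Omega=\Omega_1\times\dots\times\Omega_L$. Then
$$|\Omega|\gtrsim\epsilon^{-(1-2^{-L})n}.$$
Put $\rho_1=1$ and $\rho_{j+1}=\rho_j\eta_j/8$, so that
$$\sum_{i>j}\rho_i\le\rho_j\eta_j/4,\qquad\rho_j\eta_j^2=8^{1-j}\eta.\tag{3}$$

To check a later digit, we must cancel the contributions of the earlier ones. This requires a point carrying the negative of each earlier digit. We use positive definite symmetric matrices with $B_5B_4B_3B_2B_1=-I$, a special case of [5]. Explicitly, take $B_1,\dots,B_5$ block diagonal, with respective blocks
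$$\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\quad\begin{pmatrix}20&0\\0&1\end{pmatrix},\quad\begin{pmatrix}3&15\\15&80\end{pmatrix},\quad\begin{pmatrix}15&60\\60&260\end{pmatrix}^{-1}.$$
Let $M_0=I$ and $M_r=B_r\cdots B_1$. Then $M_5=-I$, and $Q_r=M_r^TM_{r+1}=M_r^TB_{r+1}M_r$ is symmetric and positive definite. Set
$$z_0(x)=\sum_j\rho_jx_j,\qquad z_{(j,r)}(x)=M_rx_j.$$

For a pair of colours in states $x$ and $y$ respectively, choose the two heights as follows.

1. For $(j,r)$ and $(j,r+1)$, take $x_j^TQ_rx_j$ and $y_j^TQ_ry_j$. Then $g=(x_j-y_j)^TQ_r(x_j-y_j)$.
2. For $(i,5)$ and $(j,0)$ with $i<j$, take $0$ and $-2\langle y_i,y_j\rangle$. Then $g=2\langle x_i-y_i,y_j\rangle$.
3. For $0$ and $(j,0)$, take $\rho_j|x_j|^2+2\sum_{i>j}\rho_i\langle x_i,x_j\rangle$ and $\rho_j|y_j|^2+2\sum_{i<j}\rho_i\langle y_i,y_j\rangle$. Then
$$g=-2\sum_{i<j}\rho_i\langle x_i-y_i,y_j\rangle+\rho_j|x_j-y_j|^2+2\sum_{i>j}\rho_i\langle x_i,x_j-y_j\rangle.$$
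4. For any other pair $a,b$, take $-|z_a(x)|^2$ and $-|z_b(y)|^2$. Then $g\le0$ always.

Let $X$ consist of all $P_a(x)$, the points $v_i$ for $i>m$, and the $q_i$. Each state $x$ gives a transversal $\sigma(x)$ of diameter at most $1$. Put $f=0$ on the $q_i$ and on one such transversal, and $f=1/2$ elsewhere.

**Checking the digits.** Consider any transversal of diameter at most $1+2\epsilon$, and choose a state representing each of its points $P_a$. All its pairs satisfy $g\le\tau:=5\epsilon/\theta^2$. Let $x$ be the state of colour $0$. We show by induction on $j$ that the states of all colours $(j,r)$ have $j$-th digit $x_j$.

Let $y$ be the state of $(j,0)$. To inequality 3, add $\rho_i$ times inequality 2 for each $i<j$. By induction, the terms with $i<j$ cancel, leaving
$$\rho_j|x_j-y_j|^2+2\sum_{i>j}\rho_i\langle x_i,x_j-y_j\rangle\le3\tau.$$
If $x_j\ne y_j$, then (3) makes the left side at least $8^{1-L}\eta/2$. This is impossible for large $K$. Since $\eta_j^2\ge\eta$, inequality 1 then forces the same digit at each successive colour $(j,r)$, again for large $K$. This completes the induction.

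**Counting.** The points of colours $(j,0)$ thus determine $x$. So the point of colour $0$ is constant on each component of $G_{s,s}(X)$, for $1\le s\le1+2\epsilon$. Distinct states give distinct points of colour $0$, by the same induction. By Lemma A.3(a), $X$ has at least $|\Omega|$ bars containing $[1,1+2\epsilon]$ on the line $t=s$.

Suppose $d_M(\beta^k_f(X),\beta^k_f(S))\le\epsilon$. Then $S$ is framed by Lemma A.3(b), and $G_{1+\epsilon,1+\epsilon}(S)$ has at least $|\Omega|$ components.

The transversals in this graph that contain a given $P_0(x)$ lie in one component. Indeed, for $r\ge1$, a point of colour $(j,r)$ depends only on its $j$-th digit, so these points are determined by $x$. The remaining points, of colours $(j,0)$, place no constraints on each other and can be exchanged one at a time. Hence $|S|\ge|\Omega|$. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 Replacing one vertex at a time

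**Lemma C.1.** *Partition $X$ into sets $X^1,\dots,X^P$ of diameter at most $1/2$, and let $S^l\subseteq X^l$. Suppose that whenever $s\ge1/2$, $a\in X^l$, $\tau\subseteq X\setminus X^l$, $|\tau|\le k+1$ and $\operatorname{diam}(\tau\cup\{a\})\le s$, there is $a'\in S^l$ with*
$$f(a')\le f(a)+\epsilon,\qquad\operatorname{diam}(\tau\cup\{a'\})\le s+\epsilon.$$
*Then $d_M(\beta^k_f(X),\beta^k_f(\bigcup_l S^l))\le P\epsilon$.*

*Proof.* Replace the parts one at a time. In each step we pass from $Z\cup X^l$ to $Z\cup S^l$, where $Z\subseteq X\setminus X^l$. In both bifiltrations, map all vertices from $X^l$ to a single vertex $*$.

The preimage of a closed simplex $\tau\cup\{*\}$ of the image is a cone, whose apex is any vertex of $X^l$ in the complex that is adjacent to all of $\tau$. A simplex without $*$ is its own preimage. A simplicial map with contractible preimages of closed simplices is a homotopy equivalence, by Quillen's fiber lemma [7, Theorem 10.5]. So we may replace both bifiltrations by their images. By hypothesis, the $(k+1)$-skeleta of the images are $(\epsilon,\epsilon)$-interleaved by inclusions. □

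*Proof of Proposition 3.2.* Take $O(1)$ parts of diameter at most $0.01$, and a $0.1$-net of unit vectors $u$. For each $u$, divide each part into $O(\epsilon^{1-d})$ tubes parallel to $u$, with cross-sections of diameter at most $\epsilon$. Keep a maximizer of $\langle u,\cdot\rangle$ in each tube.

Given $s,a,\tau$ as in Lemma C.1, call $b\in\tau$ far if $|b-a|>0.98s$. The other points of $\tau$ are within $s$ of the entire part containing $a$. By the law of cosines, the unit vectors from $a$ to far points have pairwise inner products at least $0.46$. Hence some $u$ has $\langle u,b-a\rangle\ge0.17$ for all far $b$.

The point kept in the tube of $a$ is within $\epsilon$ of $a+hu$, for some $0\le h\le0.01$. Since $|a+hu-b|\le|a-b|$ for far $b$, Lemma C.1 applies for every $k$. Rescaling $\epsilon$ finishes the proof. □

For Theorem 3.4 we need an incidence estimate. Put $c_0=1$ and $c_m=c_{m-1}^2/(160000m^3)$. Taking logarithms gives $c_m\ge2^{-20\cdot2^m}$.

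**Lemma C.2.** *Let $d$ be sufficiently large in terms of $m$, and let $0<\epsilon\le1$. Let $(a,V)$ be a finitely supported random pair, where $a\in[0,1)^d$ and $V$ is an $m\times d$ matrix with orthonormal rows. Then some $z$ in the support of $a$ satisfies*
$$\mathbb P\big(|V(z-a)|\le\epsilon\big)\gtrsim_{d,m}\epsilon^{(1-c_m)d}.$$

*Proof of Theorem 3.4.* Put $m=k+1$. Divide $X$ into $O(1)$ parts of diameter at most $1/2$. Divide each part into $O(\epsilon^{-2})$ classes on which $f$ and $|\cdot|^2$ vary by at most $\epsilon$.

For each class, consider the pairs $(a,V)$ drawn from $\epsilon$-nets of the class and of the matrices. There are $\epsilon^{-O(1)}$ such pairs. Repeatedly apply Lemma C.2 to the uniform distribution on the remaining pairs, keep $z$, and delete the pairs with $|V(z-a)|\le\epsilon$. This keeps $O(\epsilon^{-(1-c_m)d}\log(1/\epsilon))$ points. For every $a$ in the class and every $V$, some kept $a'$ has $|V(a'-a)|\le3\epsilon$.

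Given $\tau$, choose $V$ whose row space contains it. For $b\in\tau$,
$$|a'-b|^2-|a-b|^2=|a'|^2-|a|^2-2\langle b,a'-a\rangle\le7\epsilon.$$
Lemma C.1 gives $\gamma(d,k)\le(1-c_{k+1})d+2$, which implies the theorem for large $d$. □

### C.2 Proof of Lemma C.2

The idea is that a shortage of incidences forces large Fourier coefficients in the row space of $V$. There are few of these, so one row can be specified cheaply and removed.

We use induction on $m$, the case $m=0$ being trivial. Notation in this subsection is local. Set
$$\alpha=\frac{c_{m-1}}{160m^2},\quad w=\frac\alpha{20},\quad c=\frac{c_{m-1}w}{25m}=2c_m,\quad D=d+m,\quad J=20mD.$$
Let $R$ be the least positive integer with $R^{1-J}\le\epsilon$, and put $T=R^J$. We may assume $R$ is large, since otherwise a partition into small cubes proves the lemma. Let $p$ be the maximum over $z$ of the probability in the statement. As $T^{-(1-c)d}\gtrsim\epsilon^{(1-c)d+1}$, it suffices to contradict
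$$p\le T^{-(1-c)d}.\tag{4}$$

Write $\lessapprox$ for inequality up to a constant times a power of $\log R$. *Typically* means outside an event of probability $o(1)$ as $R\to\infty$, uniformly in the distribution. For discrete variables, $\mathbb P(Y\mid Z)$ denotes the conditional probability of the observed value. We repeatedly use the following consequence of the union bound:

> If $Y$ takes at most $n$ values once $Z$ is given, then typically $\mathbb P(Y\mid Z)\ge1/(n\log R)$.

Let $\mu$ be the law of $a$. Each cube of side $1/T$ has mass at most $p$. By Markov's inequality, typically
$$\mu\{z:|V(z-a)|\le R/T\}\le p\log R.\tag{5}$$

**Codes.** Put $R_0=R^{1/(4m+4)}$. We attach to each outcome a *code*: a list of vectors $(\zeta,\theta)\in\mathbb Z^d\times\mathbb Z^m$ with $R_0/2\le|\theta|\le2T$. It determines an $m\times m$ matrix $A$ and an $m\times d$ matrix $N$. Initially $A=I$ and $N=0$. Appending $(\zeta,\theta)$ replaces them by $FA$ and $FN+e\zeta^T$, where
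$$e=\theta/|\theta|,\qquad F=I+(|\theta|-1)ee^T.$$
All singular values of $A$ are at least $1$, and $\det A=\prod|\theta|$. The matrix $U=AV-N$ is replaced by $(I-ee^T)U+e(U^T\theta-\zeta)^T$.

We only append vectors with $|U^T\theta-\zeta|\lesssim1$, and we stop once $\det A\ge T^w$. There are $O(1)$ rounds, so $\|U\|\lesssim1$ and $|\zeta|\lesssim|\theta|$ throughout.

*Claim.* In each round, an unfinished outcome typically admits such a vector. Given its code and the grid cube of side $T^{-3/4}$ containing $a$, the number of possible choices with $K\le|\theta|<2K$ is $\lessapprox K^{10m\alpha d}$.

Outcomes for which this fails are dropped. Let $\mathcal W$ be the current code, with a dummy value for finished or dropped outcomes. The next three steps prove the claim for the others.

**Step 1: choosing a scale.** Put $\tilde a=(a,Na)\in\mathbb R^D$, and note that $\|N\|\lesssim T^w$. For $0\le j\le J$, let $Q_j$ be the grid cube of side $R^{-j}$ containing $\tilde a$, and put $\pi_j=\mathbb P(\mathcal W,Q_j)$.

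There are $\lessapprox T^{wD}$ unfinished codes, each with $\lesssim T^{wm}$ possible cubes $Q_0$. So typically
$$\pi_0\ge T^{-2wD},\qquad\pi_{j+1}\ge R^{-D-1}\pi_j,\qquad\pi_J\le p.$$
The numbers $D+1+\log_R(\pi_{j+1}/\pi_j)$ are then nonnegative. For large $d$, their sum is at most
$$J(m+1+cd+2wD)\le\alpha DJ/5.$$
Let $\Sigma$ be the set of $j<J$ such that $\pi_{j+i}\le R^{-(1-\alpha)Di}\pi_j$ for all $0\le i\le J-j$. Each index outside $\Sigma$ begins an interval on which those numbers have average greater than $\alpha D$. Selecting disjoint such intervals from left to right shows that at most $J/5$ indices lie outside $\Sigma$.

Round the entries of $U$ to multiples of $1/R$, obtaining $\bar U$. Put $Z_j=(\mathcal W,\Sigma,Q_j)$ and $b_j=\mathbb P(\bar U\mid Z_j)$. Typically $b_0\gtrapprox R^{-md}$. Also $\mathbb E(b_j/b_{j+1})\le1$, so typically $b_{j+1}\gtrapprox b_j$. Since $b_J\le1$, at most $2md\le J/10$ indices have $b_{j+1}>R^{1/2}b_j$. We can therefore choose
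$$j\le J/2,\qquad j\in\Sigma,\qquad b_{j+1}\le R^{1/2}b_j.$$
As $J=O(1)$, the typical statements below hold for all indices simultaneously.

Rescale $Q_j$ to the unit cube. Let $x$ be the image of $\tilde a$, and let $\nu$ be its conditional law given $Z_j$, with the index $j$ held fixed. Since $\Sigma$ takes $O(1)$ values, typically
$$\mathbb P(Z_j)\gtrapprox\pi_j\ge T^{-2wD-(D+1)/2}.\tag{6}$$
As $j\in\Sigma$, each grid cube of side $R^{-i}$ has $\nu$-mass $\lessapprox R^{-(1-\alpha)Di}$, for $i\le J-j$. Put $r_*=R^{j-J}$. Taking the least $i$ with $R^i\ge K/2$ gives
$$\sup_y\nu(B(y,1/K))\lessapprox K^{-D}(KR)^{\alpha D}\qquad(1\le K\le2/r_*).\tag{7}$$

**Step 2: finding a frequency.** Put $M=[U\ \ I]$. Let $Y$ record whether $b_{j+1}\le R^{1/2}b_j$, together with the image under $[\bar U\ \ I]$ of the centre of the rescaled $Q_{j+1}$, rounded to precision $1/R$. Given $(Z_j,\bar U)$, this is a function of $Q_{j+1}$ with $O(R^m)$ values. So typically $\mathbb P(Y\mid Z_j,\bar U)\gtrapprox R^{-m}$.

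Bayes' rule gives
$$\mathbb P(Q_{j+1}\mid Z_j)=\mathbb P(Q_{j+1}\mid Z_j,\bar U)\,b_j/b_{j+1}.$$
Summing over the subcubes with the observed value of $Y$ yields
$$\nu\{y:|M(y-x)|\lesssim1/R\}\gtrapprox R^{-m-1/2}.$$

Fix a strictly positive Schwartz function $\psi$ on $\mathbb R^m$ whose Fourier transform is supported in the unit ball. Define
$$\mathcal I(r)=\int r^{-m}\psi\big(M(y-x)/r\big)\,d\nu(y).$$
We have just shown that $\mathcal I(1/R)\gtrapprox R^{-1/2}$.

If $y$ is the image of $(z,Nz)$, then $M(y-x)=R^jAV(z-a)$. So $|M(y-x)|\le Rr_*$ implies $|V(z-a)|\le R/T$. By (4)–(6), the set of such $y$ has $\nu$-mass at most $T^{-d/3}$, for large $d$. The rapid decay of $\psi$ now gives $\mathcal I(r_*)\lesssim1/R$.

Applying Fourier inversion to $\mathcal I(1/R)-\mathcal I(r_*)$, we obtain
$$R^{-1/2}\lessapprox\int_{|\xi|\le1/r_*}\min(1,|\xi|/R)\,|\hat\nu(M^T\xi)|\,d\xi.$$
The region $|\xi|\le R_0$ contributes $O(R^{-3/4})$. So does the region where $|\xi|>R_0$ and $|\hat\nu(M^T\xi)|\le|\xi|^{-4m-3}$. Hence some $\xi$ satisfies
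$$R_0<|\xi|\le1/r_*,\qquad|\hat\nu(M^T\xi)|>|\xi|^{-4m-3}.$$
Round $M^T\xi=(U^T\xi,\xi)$ to a lattice vector $(\zeta,\theta)$. Then $|U^T\theta-\zeta|\lesssim1$, as required.

**Step 3: counting frequencies.** For $1$-separated frequencies $\xi_l\in\mathbb R^D$ of norm $O(K)$, the large sieve inequality states that
$$\sum_l|\hat\nu(\xi_l)|^2\lesssim K^D\sup_y\nu(B(y,1/K)).$$
It follows by applying Bessel's inequality for separated exponentials to $\nu$, mollified at a small multiple of $1/K$.

By (7), for a given $Z_j$, the number of chosen vectors with $K\le|\theta|<2K$ is
$$\lessapprox K^{8m+6}(KR)^{\alpha D}\lesssim K^{8m+6+(4m+5)\alpha D}\le K^{10m\alpha d},$$
for large $d$. The code and the $T^{-3/4}$-cube of $a$ determine $\tilde a$ within $O(T^{w-3/4})$. Since $j\le J/2$, they leave $O(1)$ possibilities for $(j,Z_j)$. This proves the claim.

**Step 4: removing a row.** Typically the process ends with $T^w\le\det A\le T^2$. Pass to an event of probability $\gtrapprox1$ on which the length of the code and the dyadic sizes $K_l$ of its vectors $\theta$ are fixed. Put $H=(\prod K_l)^{1/(8m)}$, so that
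$$T^{w/(8m)}\lesssim H\le T^{1/4},\qquad\|A\|\ge H.$$
By the claim, each cube of side $H/T$ carries $\lessapprox H^{80m^2\alpha d}=H^{c_{m-1}d/2}$ codes.

For each code, choose $y\in\mathbb R^m$ with $|y|\le1/H$ such that $g=A^Ty$ is a unit vector. Then $V^Tg=N^Ty+O(1/H)$, and in particular $|N^Ty|\lesssim1$. Fix the cube of side $H/T$, the code, and an interval of length $1/T$ containing $\langle N^Ty,a\rangle$. Some event $E$ of this form has
$$\mathbb P(E)\gtrapprox(H/T)^dH^{-c_{m-1}d/2-1}.$$
On $E$ we have $|g^TV(z-a)|\lesssim1/T$ for every $z$ in the conditional support of $a$.

Complete $g$ to an orthonormal basis of $\mathbb R^m$. Apply the induction hypothesis to the other $m-1$ rows of $V$ in this basis, conditionally on $E$, with the cube rescaled to unit size and tolerance $1/H$. We obtain $z$ such that $|V(z-a)|\lesssim1/T$ with conditional probability $\gtrsim H^{-(1-c_{m-1})d}$. Since $\epsilon\ge R/T$, it follows for large $d$ that
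$$p\gtrapprox T^{-d}H^{c_{m-1}d/2-1}\gtrsim T^{-d+c_{m-1}wd/(24m)}.$$
For large $R$ this contradicts (4), because $c=c_{m-1}w/(25m)$. □
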